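# Iterative Refinement for Semidefinite Optimization with Doubly Logarithmic Total Complexity: Arbitrary Constraints and Random Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohammadisiahroudi, Augustino, Sampourmahani and Terlaky proved that Iterative Refinement (IR) for semidefinite optimization (SDO) reaches duality gap $\tilde\epsilon$ in $O(\log\log(1/\tilde\epsilon))$ iterations. Their bound on the total work remains logarithmic in $1/\tilde\epsilon$, and they asked whether it can be made doubly logarithmic. We obtain such a bound for every choice of the constraint data, outside a small set of objective vectors. With a predictor–corrector oracle, IR keeps its quadratic convergence on every instance. If only the vector $b$ is randomly perturbed, by a relative amount $\sigma$, the expected total number of Newton systems is $O(n^2(\log(n/\sigma)+\log\log(1/\tilde\epsilon)))$. The constraint matrices and the cost matrix are arbitrary, and no condition number appears. The proof combines a deterministic analysis in terms of a one-sided condition measure with an entropy argument that bounds the mean of this measure.

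**Keywords:** Iterative Refinement, Semidefinite Optimization, Interior Point Methods, Smoothed Analysis

## 1 Introduction

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with inner product $U\bullet V=\operatorname{tr}(UV)$. Given $b\in\mathbb R^m$, $C\in\mathcal S^n$ and linearly independent $A_1,\dots,A_m\in\mathcal S^n$, we consider the SDO pair

$$\inf_X\{C\bullet X:\ A_i\bullet X=b_i\ \text{ for } i\in[m],\ X\succeq0\},\tag{P}$$

$$\sup_y\Big\{b^\top y:\ S(y):=C-\sum_{i\in[m]}y_iA_i\succeq0\Big\}.\tag{D}$$

The Interior Point Condition (IPC) requires both problems to have strictly feasible solutions. From a well-centered starting point, an Interior Point Method (IPM) then reduces the gap $X\bullet S$ by a factor $\tilde\epsilon$ by solving $O(\sqrt n\log(1/\tilde\epsilon))$ Newton systems.

The IR method of Mohammadisiahroudi et al. [1] repeatedly magnifies the problem and passes it to an oracle of fixed precision $\epsilon<1$. Its main convergence theorem [1, Theorem 2] states that

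$$X^{(k+1)}\bullet S^{(k+1)}\le\epsilon\,\big(X^{(k)}\bullet S^{(k)}\big)^2.\tag{1}$$

Hence $O(\log\log(1/\tilde\epsilon))$ oracle calls suffice. However, the available bound on the cost of a call doubles from one iteration to the next. The authors leave open whether the *total* complexity can be doubly logarithmic [1, Section 4].

Local convergence theory describes what happens beyond a threshold that depends on the instance. We seek a bound that holds from the first iteration, is polynomial in the dimension, and is uniform in the data. We prove one for arbitrary $A_1,\dots,A_m,C$ and most $b$.

### 1.1 Related work

**Iterative refinement.** IR for linear optimization (LO) is due to Gleixner, Steffy and Wolter [2]. It was extended to SDO in [1] and to second-order cone optimization in [3], in both cases together with quantum IPMs. The total complexity bounds of these methods are at least logarithmic in $1/\tilde\epsilon$. So are those of fast classical solvers such as [4, 5].

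**Convergence rates.** Our oracle is a variant of the Mizuno–Todd–Ye method [6]. As in Luo, Sturm and Zhang [7], who proved superlinear convergence under strict complementarity, it centers more accurately as its steps become longer. Superlinear convergence without strict complementarity is studied in [8]. Such rates are asymptotic. Real algebraic methods give uniform doubly logarithmic bounds, but at a cost exponential in the dimension [9].

**Geometry of the central path.** Sonnevend, Stoer and Zhao [10] related iteration counts to a curvature integral, whose integrand corresponds to our $\sqrt h$. Dividing the path into nearly straight parts separated by few events is an idea of Vavasis and Ye [11]. Tracking singular values along such parts was done for LO by Allamigeon et al. [12]. Section 4 adapts these ideas to SDO, where the off-diagonal blocks must also be controlled. In the worst case, the path can turn exponentially often, even in LO [13].

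**Random instances.** The smoothed analysis of IPMs by Dunagan, Spielman and Teng [14] perturbs the constraint matrix too. The recent paper [15] treats the bit complexity of deciding feasibility of perturbed semidefinite systems. Fixing the feasible set and perturbing only the objective is a familiar model in discrete optimization [16]. For semialgebraic convex sets, generic objectives are known to have good qualitative properties [17]. To our knowledge, no polynomial, doubly logarithmic bound that is uniform over all spectrahedra has been published for this model.

### 1.2 Contributions of this paper

- **A total complexity bound for IR.** We give an oracle for which (1) holds on every instance. The total number of Newton systems is $O(n^2(\log(n\chi)+\log\log(1/\tilde\epsilon)))$, where $\chi$ is a one-sided condition measure. It is also within a constant factor of the usual worst-case bound.
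- **Removal of the condition measure.** For arbitrary constraint data and a perturbation of $b$ of relative size $\sigma$, we prove $\mathbb E\chi\le9mn^{3/2}\log(3n)/\sigma$. The usual measure of strict complementarity admits no bound of this kind.
- **An exponential tail.** With probability $1-\delta$, the total is $O(n^2(\log(n/(\sigma\delta))+\log\log(1/\tilde\epsilon)))$, simultaneously for all $\tilde\epsilon$.

We do not obtain a polynomial, doubly logarithmic bound for *every* $b$. That case remains open.

Section 2 collects notation and standard facts. Section 3 presents the method and the main theorem. Section 4 contains the deterministic analysis, Section 5 treats random objectives, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Distances in $\mathcal S^n$ are Frobenius distances. Logarithms are natural, and all constants hidden in $O(\cdot)$ are absolute. Let $\mathcal L=\operatorname{span}\{A_1,\dots,A_m\}$. For $S=S(y)\succ0$, put

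$$a(y)_i=A_i\bullet S^{-1},\qquad H(y)_{ij}=\operatorname{tr}(A_iS^{-1}A_jS^{-1}).$$

These are the gradient and Hessian of $-\log\det S(y)$.

**Computational cost.** We use exact real arithmetic with comparisons and square roots. A *Newton system* is a linear system with matrix $H(y)$. Forming and solving one takes $O(mn^3+m^2n^2)$ operations.

### 2.1 The central path and proximity

Under the IPC, for each $\mu>0$ there is a unique feasible triple $(X(\mu),y(\mu),S(\mu))$ with $X(\mu)S(\mu)=\mu I$. As $\mu\to0$, it converges to an optimal triple $(X^*,y^*,S^*)$ with $X^*S^*=0$ [18].

The *centering step* at $(y,\mu)$ replaces $y$ by $y+\Delta y$, where $\Delta y=H(y)^{-1}(b/\mu-a(y))$. Define

$$\lambda(y,\mu)=\big(\Delta y^\top H(y)\Delta y\big)^{1/2},\qquad X(y,\mu)=\mu S^{-1}\Big(S+\sum_i\Delta y_iA_i\Big)S^{-1}.$$

A *frame* of $S\succ0$ is a square matrix $G$ with $S=GG^\top$. For any frame of $S(y)$, the normal equations show that

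$$\lambda(y,\mu)=\min\big\{\|G^\top XG/\mu-I\|_F:\ X\in\mathcal S^n,\ A_i\bullet X=b_i\text{ for all } i\big\},\tag{2}$$

with minimizer $X(y,\mu)$. The following facts are standard.

**Lemma 1.** *Suppose $\lambda=\lambda(y,\mu)\le1/4$. Then:*

1. *$X(y,\mu)$ is strictly feasible, and $|X(y,\mu)\bullet S(y)-n\mu|\le n\mu/4$.*
2. *The centering step gives a strictly feasible $y^+$ with $\lambda(y^+,\mu)\le\lambda^2$.*
3. *$\|G^{-1}S(y)G^{-\top}-I\|_F\le2\lambda$ for every frame $G$ of $S(\mu)$.*

*Proof.* Part 1 follows from (2). For part 2, take a frame $G$ of $S(y)$ and write $G^\top X(y,\mu)G/\mu=I+F$. Then $S(y^+)=G(I-F)G^\top$, and (2) gives $\lambda(y^+,\mu)\le\|F^2\|_F$. For part 3, self-concordance bounds the distance from $y$ to $y(\mu)$ by $\lambda/(1-\lambda)$ in the Hessian norm at $y$. It is therefore at most $\lambda/(1-2\lambda)$ in the Hessian norm at $y(\mu)$ [19, Theorems 4.1.13 and 4.1.5]. ∎

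For a frame $G$ of $S(y)$, let $\mathcal L_G=G^{-1}\mathcal LG^{-\top}$, so that $\mathcal L_G^\perp=G^\top\mathcal L^\perp G$. Let $P$ be the orthogonal projection onto $\mathcal L_G$, and put

$$V=P(I)=G^{-1}\Big(\sum_i\big(H(y)^{-1}a(y)\big)_iA_i\Big)G^{-\top},\qquad h(y)=\|V-V^2\|_F.$$

Two frames differ by an orthogonal factor, so $h(y)$ does not depend on $G$. Since $V\bullet(I-V)=0$,

$$\|V\|_F^2=\operatorname{tr}V\le n,\qquad h(y)\le\|V\|_F\|I-V\|_F\le n/2.\tag{3}$$

Let $E\in\mathcal S^n$ satisfy $E^2=E$, and put $N=V-E$. Then

$$\|N\|_F^2=\operatorname{dist}(E,\mathcal L_G)^2+\operatorname{dist}(I-E,\mathcal L_G^\perp)^2,\qquad h(y)\le\|N\|_F+\|N\|_F^2.\tag{4}$$

The identity follows from $N=P(I-E)-(1-P)E$. For the inequality, write $V-V^2=(N-EN-NE)-N^2$. In a basis where $E=0\oplus I$, the bracket equals $N_{11}\oplus(-N_{22})$.

### 2.2 The starting point

Fix $\bar y$ with $\bar S=S(\bar y)\succ0$, and fix $\bar\mu>0$. Put

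$$\bar b=\bar\mu\,a(\bar y),\qquad\|u\|_\circ=\bar\mu^{-1}\big(u^\top H(\bar y)^{-1}u\big)^{1/2},\qquad\mathcal E=\{b:\|b-\bar b\|_\circ\le1/4\}.$$

We have $\lambda(\bar y,\bar\mu)=\|b-\bar b\|_\circ$. Thus $\mathcal E$ consists of the vectors $b$ for which $\bar y$ is a well-centered starting point. The IPC holds for all of them, and every instance satisfying the IPC has such a starting point. We measure perturbations of $b$ in the norm $\|\cdot\|_\circ$.

We index the central path by $t=\log(\bar\mu/\mu)\ge0$ and write $(X_t,y_t,S_t)$. Dots denote derivatives in $t$.

For the analysis we may apply a congruence, rescale $b$, and change the basis of $\mathcal L$ so that

$$\bar S=I,\qquad\bar\mu=1,\qquad A_1,\dots,A_m\text{ are orthonormal}.\tag{5}$$

This leaves $\lambda$, $h$ and $t$ unchanged and makes $\|\cdot\|_\circ$ Euclidean. Under (5), for $b\in\mathcal E$ and $\mu=e^{-t}\le1$,

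$$\operatorname{tr}X_t\le3n,\qquad\operatorname{tr}S_t\le3n,\qquad S^*+\mu I\preceq4nS_t.\tag{6}$$

To see this, let $\bar X=X(\bar y,1)$, so that $\frac34I\preceq\bar X\preceq\frac54I$. The relation $(X_t-\bar X)\bullet(S_t-I)=0$ gives $\operatorname{tr}X_t+\bar X\bullet S_t\le9n/4$. This proves the trace bounds, and hence $\mu I\preceq3nS_t$. Similarly, $X_t\bullet S^*+X^*\bullet S_t=n\mu$ gives $\operatorname{tr}(S_t^{-1}S^*)\le n$, so $S^*\preceq nS_t$.

## 3 Iterative Refinement with a Predictor–Corrector Oracle

In standard form, the refining problem of [1] at $(X^{(k)},y^{(k)},S^{(k)})$ has data $(A_1,\dots,A_m,\eta b,\eta S^{(k)})$, where $\eta$ is the scaling factor. The map

$$(X,y,S,\mu)\mapsto\big(\eta X,\ \eta(y-y^{(k)}),\ \eta S,\ \eta^2\mu\big)$$

identifies the feasible solutions and central paths of the two problems, and preserves $\lambda$ and $h$. Solving the refining problem to precision $\epsilon$ therefore means achieving $\eta^2X\bullet S\le\epsilon$. We describe the oracle in the original variables.

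**Algorithm 1: Predictor–corrector iteration**

*Input:* $(y,\mu)$ with $\mu\le\bar\mu$ and $\lambda(y,\mu)\le4^{-8}$.

1. Compute $g=h(y)+2\lambda(y,\mu)$.
2. If $g\ge1/16$, set $\rho=1-1/(8\sqrt g)$. Otherwise set $\rho=\max\{\sqrt g,\ \mu/(4\bar\mu)\}$.
3. Set $y\leftarrow y+(1-\rho)H(y)^{-1}a(y)$ and $\mu\leftarrow\rho\mu$.
4. Take three centering steps.

**Algorithm 2: Iterative Refinement for SDO**

*Input:* the data, a pair $(\bar y,\bar\mu)$ with $b\in\mathcal E$, and tolerances $0<\tilde\epsilon<\epsilon<1$.

1. Set $(y,\mu)\leftarrow(\bar y,\bar\mu)$, take three centering steps, and set $k\leftarrow0$.
2. Set $(X^{(k)},y^{(k)},S^{(k)})\leftarrow(X(y,\mu),y,S(y))$. Stop if $X^{(k)}\bullet S^{(k)}\le\tilde\epsilon$.
3. Set $\eta\leftarrow\max\{1,\ 1/(X^{(k)}\bullet S^{(k)})\}$.
4. Repeat Algorithm 1 until $\eta^2X(y,\mu)\bullet S(y)\le\epsilon$.
5. Set $k\leftarrow k+1$ and return to Step 2.

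Each call of Algorithm 1 solves $O(1)$ Newton systems. The number of calls is governed by the following quantity.

**Definition 1.** For $b\in\mathcal E$, let $\chi(b)\in[1,\infty]$ be the infimum of all $c\ge1$ such that

$$S_t\preceq c\,(1+t)^3\,(S^*+e^{-t}\bar S)\qquad\text{for all }t\ge0.$$

Throughout, let

$$\nu=n\min\{m,n\},\qquad T=\max\Big\{2,\ \log\frac{2n\bar\mu}{\epsilon\,\tilde\epsilon^2}\Big\}.$$

**Theorem 1.** *Let $A_1,\dots,A_m,C,\bar y,\bar\mu$ be as above and otherwise arbitrary.*

**(a)** *For every $b\in\mathcal E$, the iterates of Algorithm 2 are strictly feasible and satisfy (1).*

**(b)** *For every $b\in\mathcal E$, the total number of Newton systems is*

$$O\big(\min\{\sqrt n\,T,\ \nu\log(n\,\chi(b)\,T)\}\big).$$

**(c)** *Let $b$ be uniformly distributed on a convex body $\mathcal B\subseteq\mathcal E$ that contains a $\|\cdot\|_\circ$-ball of radius $\sigma$. Then the expected total number of Newton systems is*

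$$O\Big(\nu\Big(\log\frac n\sigma+\log T\Big)\Big).$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$ the total is $O(\nu(\log\frac n{\sigma\delta}+\log T))$ for all tolerances simultaneously.*

Part (a) and the first bound in (b) follow from the next lemma.

**Lemma 2.** *Algorithm 1 is well defined, and its output satisfies $\lambda\le\min\{1/4,\rho\}^8$. Moreover, $\log(1/\rho)\ge1/(8\sqrt n)$.*

*Proof.* Let $\theta=1-\rho$, and let $h$ and $\lambda$ refer to the input. If $g\ge1/16$, then $\rho\ge1/2$ and $\theta^2h\le1/64$. Otherwise $\rho\le1/4$ and $g\le\rho^2$. In both cases,

$$(\theta^2h+2\lambda)/\rho\le\min\{1/4,\rho\}.\tag{7}$$

Take a frame $G$ of $S(y)$. Step 3 produces the slack matrix $GBG^\top$, where $B=I-\theta V$. Put $B'=I-\theta(I-V)$. These matrices commute, and

$$BB'=\rho I+\theta^2(V-V^2)\succ0,\qquad B+B'=(2-\theta)I.$$

Hence $0\prec B\prec2I$.

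Write $G^\top X(y,\mu)G/\mu=I+F$, with $\|F\|_F=\lambda$. Since $I-V\in\mathcal L_G^\perp$, the matrix $\mu G^{-\top}(B'+F)G^{-1}$ satisfies the primal equations. Use it in (2) with the frame $GB^{1/2}$. The proximity after Step 3 is then at most

$$\rho^{-1}\big\|\theta^2(V-V^2)+B^{1/2}FB^{1/2}\big\|_F\le(\theta^2h+2\lambda)/\rho.$$

The first claim follows from (7) and Lemma 1. The second follows because $g\le n$ by (3). ∎

Every call of Algorithm 1 starts with a gap larger than $\epsilon\tilde\epsilon^2$. By Lemma 1, it therefore starts at a time $t=\log(\bar\mu/\mu)\le T$. Lemma 2 bounds the number of calls by $8\sqrt n\,T+1$. Strict feasibility follows from Lemma 1, and (1) follows from Steps 3 and 4 of Algorithm 2.

## 4 Total Complexity of Iterative Refinement

We now prove the second bound in Theorem 1(b). Fix $b\in\mathcal E$ with $\chi=\chi(b)<\infty$, assume (5), and put

$$K=4n\chi\,(2+T)^3.$$

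We show that the central path straightens exponentially fast away from $O(\nu)$ exceptional times. The step lengths then change geometrically between these times.

### 4.1 Phases of the central path

After an orthogonal change of basis, $S^*=\operatorname{diag}(s_1,\dots,s_n)$ with $s_1\ge\dots\ge s_n\ge0$. With $\mu=e^{-t}$, define

$$D_t=\operatorname{diag}(\max\{s_i,\mu\}),\qquad M_t=D_t^{-1/2}S_tD_t^{-1/2}.$$

Since $D_t\preceq S^*+\mu I\preceq2D_t$, Definition 1 and (6) give

$$K^{-1}I\preceq M_t\preceq KI\qquad(0\le t\le T+1).\tag{8}$$

The times $\log(1/s_i)$ divide $[0,T+1]$ into at most $n+1$ intervals, which we call *phases*. Within a phase, $r=|\{i:s_i>\mu\}|$ is constant. We partition matrices into blocks of sizes $r$ and $n-r$, allowing empty blocks, and put $E=0_r\oplus I_{n-r}$.

Let $M_t=R_tR_t^\top$ be the Cholesky factorization. Then $G_t=D_t^{1/2}R_t$ is a lower triangular frame of $S_t$. Let $\mathcal L_t$, $P_t$ and $V_t$ be the objects of Section 2.1 for this frame, and define

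$$\Delta(t)=\|V_t-E\|_F.$$

Differentiating $X_t=\mu S_t^{-1}$ gives

$$I=-G_t^{-1}\dot S_tG_t^{-\top}-\mu^{-1}G_t^\top\dot X_tG_t.$$

The two terms lie in $\mathcal L_t$ and $\mathcal L_t^\perp$, respectively. Therefore

$$\dot S_t=-G_tV_tG_t^\top.\tag{9}$$

The next lemma relates $\Delta$ to the quantity computed by the algorithm.

**Lemma 3.** *If $\lambda=\lambda(y,e^{-t})\le4^{-8}$, then $h(y)+2\lambda\le8\Delta(t)(1+\Delta(t))+11\lambda$.*

*Proof.* Write $S(y)=G_tY^2G_t^\top$ with $Y\succ0$. By Lemma 1, $\|Y^2-I\|_F\le2\lambda$. Hence $\|Y^{\pm1}-I\|_F\le2\lambda$ and $\|Y^{\pm1}\|^2\le2$.

The frame $G_tY$ has subspaces $Y^{-1}\mathcal L_tY^{-1}$ and $Y\mathcal L_t^\perp Y$. For the first,

$$\operatorname{dist}(E,Y^{-1}\mathcal L_tY^{-1})\le\|E-Y^{-1}EY^{-1}\|_F+2\operatorname{dist}(E,\mathcal L_t)\le5\lambda+2\operatorname{dist}(E,\mathcal L_t).$$

The same estimate holds for $I-E$ and the second subspace. By (4), the matrix $V$ of this frame satisfies $\|V-E\|_F\le2\Delta+8\lambda$. Thus $h(y)\le2\Delta+8\lambda+8\Delta^2+128\lambda^2$, which implies the claim. ∎

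**Lemma 4.** *We have $\int_0^{T+1}\Delta^2\,dt\le4n\log K$. Inside each phase, $\|\dot V_t\|_F\le7\Delta(1+\Delta)$.*

*Proof.* We omit the subscript $t$. The matrix $\Theta=-G^{-1}\dot G$ is lower triangular, and (9) gives $\Theta+\Theta^\top=V$. In particular, $\frac d{dt}\log R_{ii}^2=E_{ii}-V_{ii}$. Let

$$\Psi=\sum_{i\le r}\log R_{ii}^2-\sum_{i>r}\log R_{ii}^2.$$

Inside a phase, (3) gives

$$-\dot\Psi=\sum_{i\le r}V_{ii}+\sum_{i>r}(1-V_{ii})=\|V-E\|_F^2=\Delta^2.$$

By (8), $|\log R_{ii}^2|\le\log K$, so $|\Psi|\le n\log K$. Each index changes blocks at most once, and this changes $\Psi$ by at most $2\log K$. The integral bound follows.

For fixed $Z\in\mathcal L$, the derivative of $G^{-1}ZG^{-\top}$ is its image under $\mathcal F:U\mapsto\Theta U+U\Theta^\top$. Hence

$$\dot P=(1-P)\mathcal FP+P\mathcal F^*(1-P).$$

Since $(1-P)V=0$, we obtain

$$\dot V=(1-P)(\mathcal FV-V)+P\mathcal F^*(I-V).$$

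Write $V=E+N$ and $\Theta=E/2+\Theta'$, so that $\|\Theta'\|_F\le\|N\|_F=\Delta$. Then

$$\mathcal FV-V=\tfrac12(EN+NE)-N+\Theta'V+V\Theta'^\top,$$

$$\mathcal F^*(I-V)=-\tfrac12(EN+NE)+\Theta'^\top(I-V)+(I-V)\Theta'.$$

Both $\|V\|$ and $\|I-V\|$ are at most $1+\Delta$. Therefore $\|\dot V\|_F\le3\Delta+4\Delta(1+\Delta)$. ∎

### 4.2 Exceptional times

Let $\mathcal M_t=D_t^{-1/2}\mathcal LD_t^{-1/2}$, and let $Q_t$ be the orthogonal projection onto it. For $q\in\{1,2\}$, let $\Pi_q$ be the orthogonal projection of $\mathcal S^n$ that keeps only the $(q,q)$ block. Let

$$0\le\beta_{q,1}(t)\le\dots\le\beta_{q,m}(t)\le1$$

be the eigenvalues of $Q_t\Pi_qQ_t$ on $\mathcal M_t$.

Let $\mathcal T$ consist of the endpoints of all phases, together with the times inside a phase at which some $\beta_{q,j}$ equals $1/2$. Write $d(t)$ for the distance from $t$ to $\mathcal T$.

**Lemma 5.** *We have $|\mathcal T|=O(\nu)$. For $t\in[0,T+1]\setminus\mathcal T$ and $q\in\{1,2\}$,*

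$$\|(1-Q_t)\Pi_qQ_t\|\le e^{-d(t)/2}.$$

*Proof.* Fix a phase and a nonzero $Z\in\mathcal L$. The $(1,1)$ block, the off-diagonal part and the $(2,2)$ block of $D_t^{-1/2}ZD_t^{-1/2}$ have squared norms $c_1$, $c_0e^t$ and $c_2e^{2t}$, for constants $c_i\ge0$. If $\beta$ is the Rayleigh quotient of $\Pi_q$ at this matrix, then

$$\frac{\beta}{1-\beta}=\frac{c_1}{c_0e^t+c_2e^{2t}}\quad(q=1),\qquad\frac{\beta}{1-\beta}=\frac{c_2e^{2t}}{c_1+c_0e^t}\quad(q=2).$$

Put $o_{q,j}=\beta_{q,j}/(1-\beta_{q,j})\in[0,\infty]$. By the Courant–Fischer theorem, for $t\le t+s$ in the same phase,

$$o_{1,j}(t+s)\le e^{-s}o_{1,j}(t),\qquad o_{2,j}(t+s)\ge e^{s}o_{2,j}(t).\tag{10}$$

So each $\beta_{q,j}$ equals $1/2$ at most once per phase. The count $|\{j:\beta_{q,j}>1/2\}|$ changes at each such crossing, always downward for $q=1$ and upward for $q=2$.

At a phase boundary, $\mathcal M_t$ is continuous. If $p$ indices change blocks there, then $\Pi_q$ changes by an operator of rank at most $pn$. By interlacing, the count jumps by at most $p\min\{m,n\}$. These jumps total at most $\nu$. Since the count stays in $[0,m]$, there are at most $m+\nu$ crossings for each $q$. As $m\le\nu$, we get $|\mathcal T|=O(\nu)$.

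The open interval of radius $d(t)$ about $t$ lies in one phase and contains no crossing. By continuity and (10), each $o_{q,j}(t)$ is either at most $e^{-d(t)}$ or at least $e^{d(t)}$. Consequently,

$$\|(1-Q_t)\Pi_qQ_t\|^2=\max_j\beta_{q,j}(1-\beta_{q,j})\le e^{-d(t)}.\qquad∎$$

**Lemma 6.** *For $t\in[0,T+1]\setminus\mathcal T$, we have $\Delta(t)\le K^9e^{-d(t)/2}$.*

*Proof.* Omit the subscript $t$ and put $\zeta=e^{-d(t)/2}$. Define

$$\widetilde S=D^{-1/2}S^*D^{-1/2},\qquad U=M-\widetilde S,\qquad W=M^{-1}-X^*.$$

Since $S_t-S^*\in\mathcal L$, we have $U\in\mathcal M$. The matrix $X^*$ is supported on the kernel of $S^*$, where $D$ equals $\mu I$. Hence

$$W=\mu^{-1}D^{1/2}(X_t-X^*)D^{1/2}\in\mathcal M^\perp.$$

By (6) and (8), $\|U\|_F$ and $\|W\|_F$ are at most $\sqrt nK$. For $i>r$ we have $\log(1/s_i)\ge t+d(t)$, so $\|\widetilde S_{22}\|\le\zeta^2$.

*The off-diagonal block.* Let $\Pi_0=1-\Pi_1-\Pi_2$. Lemma 5 gives

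$$|(\Pi_0U)\bullet W|\le2\zeta nK^2.$$

Both $\widetilde S$ and $X^*$ are block diagonal, and $(M^{-1})_{12}=-M_{11}^{-1}M_{12}(M^{-1})_{22}$. Therefore

$$-(\Pi_0U)\bullet W=2\operatorname{tr}\big(M_{21}M_{11}^{-1}M_{12}(M^{-1})_{22}\big)\ge2K^{-2}\|M_{12}\|_F^2.$$

It follows that

$$\|M_{12}\|_F^2\le nK^4\zeta.\tag{11}$$

*The diagonal blocks.* Since $R$ is lower triangular, the Schur complement formulas give

$$RER^\top=\Pi_2U+\Big[0\oplus\big(\widetilde S_{22}-M_{21}M_{11}^{-1}M_{12}\big)\Big],$$

$$R^{-\top}(I-E)R^{-1}=\Pi_1W-\Big[\big(M_{11}^{-1}M_{12}(M^{-1})_{22}M_{21}M_{11}^{-1}\big)\oplus0\Big].$$

By Lemma 5, both $\operatorname{dist}(\Pi_2U,\mathcal M)$ and $\operatorname{dist}(\Pi_1W,\mathcal M^\perp)$ are at most $\sqrt nK\zeta$. Also, $\mathcal L_t=R^{-1}\mathcal MR^{-\top}$ and $\mathcal L_t^\perp=R^\top\mathcal M^\perp R$, with $\|R^{\pm1}\|^2\le K$. Using (11),

$$\operatorname{dist}(E,\mathcal L_t)\le K\big(\sqrt nK\zeta+\sqrt n\zeta^2+nK^5\zeta\big),$$

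$$\operatorname{dist}(I-E,\mathcal L_t^\perp)\le K\big(\sqrt nK\zeta+nK^7\zeta\big).$$

By (4), $\Delta\le5nK^8\zeta\le K^9\zeta$. ∎

### 4.3 Counting the iterations

*Proof of Theorem 1(b).* Number the calls of Algorithm 1 consecutively, across all IR iterations. Let call $j$ start at time $t_j\le T$ and have length $\ell_j=t_{j+1}-t_j$. Write $\Delta_j=\Delta(t_j)$ and $d_j=d(t_j)$. Put $\bar\ell_j=\max\{\ell_{j-1},\log4\}$, with $\ell_{-1}=0$.

By Lemma 2 and the initial centering, call $j$ starts with $\lambda\le e^{-8\bar\ell_j}$. Lemma 3 then bounds its value of $g$:

$$g_j\le8\Delta_j(1+\Delta_j)+\tfrac12e^{-4\bar\ell_j}.\tag{12}$$

Set $L=40\log K$. We count the calls with $d_j<L$ and those with $d_j\ge L$ separately.

*Calls with $d_j<L$.* By (12), $g_j\le9(1+\Delta_j)^2$, so $\ell_j\ge1/(24(1+\Delta_j))$. The intervals

$$I_j=\Big[t_j,\ t_j+\frac1{24(1+\Delta_j)}\Big]$$

therefore have disjoint interiors. They lie in $\{t\in[0,T+1]:d(t)\le L+1\}$, and at most $2(n+2)$ of them contain a phase endpoint.

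On each remaining interval, Lemma 4 shows that $1/(1+\Delta)$ is $7$-Lipschitz. Hence $1+\Delta\ge(1+\Delta_j)/2$ there, and $\int_{I_j}(1+\Delta)\,dt\ge1/48$. Since $1+\Delta\le2+\Delta^2$, Lemmas 4 and 5 bound the number of these calls by

$$2(n+2)+48\big(4(L+1)|\mathcal T|+4n\log K\big)=O(\nu\log K).$$

*Calls with $d_j\ge L$.* Lemma 6 gives $\Delta_j\le K^{-1}e^{-d_j/4}$. As $K\ge32$, inequality (12) yields

$$g_j\le\max\{e^{-d_j/4},\ e^{-4\bar\ell_j}\}<1/16.$$

Thus $\ell_j=\min\{\frac12\log(1/g_j),\ t_j+\log4\}$. Since $0\in\mathcal T$, we have $d_j\le t_j$, and so

$$\ell_j\ge\min\{d_j/8,\ 2\bar\ell_j\}.\tag{13}$$

Fix consecutive points $\tau<\tau'$ of $\mathcal T$. The calls that start in $[\tau+L,\tau'-L]$ are consecutive. Call one of them *long* if $\ell_j\ge d_j/8$.

If call $j$ is long, then $d_{j+1}\le d_j+\ell_j\le9\ell_j$. By (13), the next call in this range is also long. Before the first long call, (13) shows that the lengths at least double while staying between $2$ and $T$. Hence only $O(\log T)$ calls in the range are not long.

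A long call in the left half of $[\tau,\tau']$ multiplies $t-\tau$ by at least $9/8$. In the right half, it reduces $\tau'-t$ to at most $7/8$ of its value. Both quantities lie in $[1,T+1]$ at the start of every call in the range. So there are $O(\log T)$ long calls.

Summing over consecutive pairs of $\mathcal T$ gives $O(\nu\log T)$ calls with $d_j\ge L$. The total is $O(\nu\log K)=O(\nu\log(n\chi T))$. ∎

## 5 Application to Random Objectives

### 5.1 Bounding the condition measure

The usual measure of strict complementarity is $1/\lambda_{\min}(X^*+S^*)$. Perturbing $b$ cannot control it.

For example, take

$$S(y)=\operatorname{diag}\big(1-y,\ 1-(1-\gamma)y\big),\qquad\bar y=0,\qquad\bar\mu=1,$$

with $0<\gamma<1$. Every $b\in\mathcal E$ exceeds $1/2$, and gives $X^*=\operatorname{diag}(b,0)$ and $S^*=\operatorname{diag}(0,\gamma)$. The usual measure is therefore at least $1/\gamma$ on all of $\mathcal E$. In contrast, $b(1-y_t)\le2\mu$ gives $S_t\preceq S^*+4\mu I$, so $\chi\le4$.

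The next theorem shows that $\chi$ is small on average for all data.

**Theorem 2.** *Under the assumptions of Theorem 1(c),*

$$\mathbb E\,\chi(b)\le9\,m\,n^{3/2}\log(3n)/\sigma.$$

*Proof.* Assume (5), a normalization that does not depend on the random vector $b$. Consider the entropy function and the vector field

$$\psi(y)=\operatorname{tr}\big(S(y)\log S(y)-S(y)\big),\qquad u_t(b)=\nabla\psi(y_t(b)).$$

Let $\Gamma_t(b)=\operatorname{div}u_t(b)$.

*Step 1: the mean of $\Gamma_t$.* We have $\partial_i\psi=-A_i\bullet\log S(y)$. By (6), the eigenvalues of $S_t$ lie in $[\mu/(3n),3n]$. Since the $A_i$ are orthonormal,

$$\|u_t(b)\|\le\|\log S_t\|_F\le\sqrt n\,(t+\log(3n)).$$

Let $b_c$ be the center of a ball of radius $\sigma$ in $\mathcal B$. The outward normal component of $b-b_c$ is at least $\sigma$ on $\partial\mathcal B$. The divergence theorem therefore gives $\sigma\operatorname{area}(\partial\mathcal B)\le m\operatorname{vol}(\mathcal B)$.

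The central point solves $a(y_t)=b/\mu$. It is thus smooth in $b$ on a neighborhood of $\mathcal E$, with Jacobian $H(y_t)^{-1}/\mu$. Applying the divergence theorem to $u_t$ gives

$$\mathbb E\,\Gamma_t\le\frac{m\sqrt n}{\sigma}\,(t+\log(3n)).\tag{14}$$

*Step 2: $\Gamma_t$ bounds the speed of the path.* For $z\in\mathbb R^m$, let $Z=\sum_iz_iA_i$. Work in an orthonormal eigenbasis of $S=S(y)$, with eigenvalues $p_1,\dots,p_n$. The Daleckii–Krein formula [20, Theorem V.3.3] gives

$$z^\top\nabla^2\psi(y)z=\sum_{i,j}Z_{ij}^2\,\frac{\log p_i-\log p_j}{p_i-p_j}\ge\sum_{i,j}\frac{2Z_{ij}^2}{p_i+p_j}.$$

The quotient means $1/p_i$ when $p_i=p_j$. The inequality holds because the logarithmic mean is at most the arithmetic mean.

For a unit vector $w$, we have $\sum_{i,j}w_i^2w_j^2(p_i+p_j)/2=w^\top Sw$. Cauchy–Schwarz therefore gives

$$(w^\top Zw)^2\le\big(z^\top\nabla^2\psi(y)z\big)\,(w^\top Sw).\tag{15}$$

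By the chain rule,

$$\Gamma_t=\mu^{-1}\operatorname{tr}\big(\nabla^2\psi(y_t)\,H(y_t)^{-1}\big).$$

Since $\nabla^2\psi\succeq0$, it follows that $\Gamma_t\ge0$ and $\nabla^2\psi(y_t)\preceq\mu\Gamma_tH(y_t)$. The derivation of (9) is valid for any frame, so (3) gives $\dot y_t^\top H(y_t)\dot y_t\le n$. Taking $z=\dot y_t$ in (15), we obtain

$$\Big|\frac d{dt}\sqrt{w^\top S_tw}\Big|\le\frac12\sqrt{n\,e^{-t}\,\Gamma_t}.\tag{16}$$

*Step 3: integration.* Let

$$J(b)=\int_0^\infty\Gamma_s(b)\,(1+s)^{-3}\,ds.$$

By Tonelli's theorem and (14),

$$\mathbb EJ\le\frac{m\sqrt n}{2\sigma}\,(1+\log(3n))\le\frac{m\sqrt n\log(3n)}{\sigma}.$$

We have $\int_t^\infty(1+s)^3e^{-s}\,ds\le16(1+t)^3e^{-t}$. Integrating (16) from $t$ to $\infty$ and applying Cauchy–Schwarz gives

$$\sqrt{w^\top S_tw}\le\sqrt{w^\top S^*w}+2\sqrt{nJ\,(1+t)^3e^{-t}}.$$

This holds for every unit vector $w$ and every $t\ge0$. Hence

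$$S_t\preceq2S^*+8nJ\,(1+t)^3e^{-t}I,$$

so $\chi\le2+8nJ$. Taking expectations and using $\sigma\le1/4$ proves the theorem. ∎

*Proof of Theorem 1(c).* By Jensen's inequality and $m\le n^2$,

$$\mathbb E\log\chi\le\log\mathbb E\chi=O(\log(n/\sigma)).$$

By Markov's inequality, $\chi\le\mathbb E\chi/\delta$ with probability at least $1-\delta$. This event does not depend on the tolerances. Both claims now follow from Theorem 1(b). ∎

### 5.2 Consequences

If the feasible set of (D) is bounded, we may take $\bar y$ to be its analytic center, so that $\bar b=0$. Choosing $\bar\mu=1$ and $\mathcal B=\mathcal E$ removes every data-dependent parameter.

**Corollary 1.** *Consider any bounded spectrahedron given in the strictly feasible form (D), together with its analytic center. Fix $\epsilon$ and draw $b$ uniformly from $\mathcal E$. Then Algorithm 2 reaches gap $\tilde\epsilon\le1/16$ with an expected number of Newton systems*

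$$O\big(n\min\{m,n\}\,(\log n+\log\log(1/(\epsilon\tilde\epsilon)))\big).$$

The algorithm can also supply the randomness itself. Given $b$, draw $b'$ uniformly from the $\|\cdot\|_\circ$-ball of radius $\sigma$ about $b$, and run Algorithm 2 on $b'$.

**Corollary 2.** *Suppose $\|b-\bar b\|_\circ\le1/8$ and $0<\sigma\le1/8$. There is a randomized algorithm that returns a strictly dual feasible $(y,S)$ and a matrix $X\succ0$ with*

$$X\bullet S\le\tilde\epsilon,\qquad\big\|(A_i\bullet X)_{i\in[m]}-b\big\|_\circ\le\sigma.$$

*It solves $O(\nu(\log(n/\sigma)+\log T))$ Newton systems in expectation.*

The roles of $b$ and $C$ may be exchanged. Write the primal affine space as $\{\bar X-\sum_jz_jB_j\}$, where the $B_j$ form a basis of $\mathcal L^\perp$. This puts (P) in the form (D), with objective coefficients $C\bullet B_j$. Theorem 1 therefore also covers arbitrary $A_1,\dots,A_m,b$ with a randomly perturbed cost matrix.

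### 5.3 Comparison to existing SDO solvers

Table 1 compares total costs for $m=O(n^2)$, with $O(n^6)$ operations per Newton system.

| Method | Objective vector | Newton systems | Arithmetic operations |
|---|---|---|---|
| Short-step IPM [19] | arbitrary | $O(\sqrt n\,T)$ | $O(n^{6.5}T)$ |
| IR with a feasible IPM [1] | arbitrary | $O(\sqrt n\,T)$ | $O(n^{6.5}T)$ |
| Theorem 1(b) | arbitrary | $O(\min\{\sqrt n\,T,\ n^2\log(n\chi T)\})$ | $O(\min\{n^{6.5}T,\ n^8\log(n\chi T)\})$ |
| Theorem 1(c), in expectation | perturbed by $\sigma$ | $O(n^2\log(nT/\sigma))$ | $O(n^8\log(nT/\sigma))$ |

*Table 1. Total complexity for arbitrary $A_1,\dots,A_m,C$. The parameter $T$ grows like $\log(1/\tilde\epsilon)$.*

The quantum method of [1] and the classical methods of [4, 5] have smaller powers of $n$, but their bounds grow at least linearly in $T$. Our improvement is in the dependence on precision, which falls from $T$ to $\log T$.

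## 6 Conclusion

With a predictor–corrector oracle, the quadratic convergence of IR is matched by a doubly logarithmic bound on its total work. The bound is polynomial in the dimension and uniform over all constraint data. The fraction of objectives in $\mathcal E$ that need more than $O(n^2(k+\log(nT)))$ Newton systems is at most $e^{-k}$. On the remaining objectives, the method retains the classical worst-case guarantee.

Two questions remain. The first is whether a comparable bound holds for every objective. The examples of [13] suggest that this would require leaving the central path. The second concerns precision: our analysis assumes exact Newton solves, and extending it to quantum linear solvers requires accounting for the accuracy that long steps demand.
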